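# ANNEALING WITH A GRADIENT CACHE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A discrete Langevin sampler can run on minibatches by averaging those seen at the current state and discarding them at every jump. This caching scheme has been used for optimization by lowering the temperature, but it has only been analyzed at a fixed temperature. We determine what it converges to under cooling. With a constant step size, slow cooling selects the *sharpest* local optimum, the one farthest above its best neighbor, whatever its value. Decreasing the step size recovers the global optimum, but in the worst case the critical cooling constant is exactly twice Hajek's. With Polyak step sizes and Gaussian noise, every logarithmic schedule can fail. In that setting, the inverse temperature $(\log t)^\alpha$ can be made to work on all problems if and only if $\alpha<2/3$.

## 1 INTRODUCTION

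Simulated annealing turns a Markov chain Monte Carlo sampler into an optimizer by slowly raising its inverse temperature. For exact energies on a finite space, the theory is complete: the schedule $\beta_t=(\log t)/c$ finds the optimum precisely when $c$ is at least the depth $d$ of the deepest trap (Hajek, 1988). When the energy is an expectation, the usual guarantees require the batch size to grow with time.

Stochastic Gradient Discrete Langevin Dynamics (SGDLD; Anonymous) takes another route. It reads one minibatch per step and averages minibatches in a cache until the chain moves. Its authors argue that the bias at a fixed target vanishes with the step size, and they apply the method with cooling to three optimization problems. These two limits compete. Cooling makes a thermal downhill move exponentially unlikely, while the first decisions after each jump still rest on only a few minibatches.

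In this paper, we ask what the cached sampler optimizes and how fast it may be cooled. The results are arranged as follows:

- In Section 3, we identify the limit for scheduled step sizes. It changes from the sharpest optimum to the global one as the step size decays faster, and Hajek's constant $d$ becomes $2d$.
- In Section 4, we treat the Polyak step size and find the critical cooling rate $(\log t)^{2/3}$.
- In Section 6, we give two small problems that show both thresholds are sharp.

## 2 Preliminaries

**Stochastic Objective.** Let $\mathcal X$ be a connected graph with $n\ge2$ states and neighborhoods $\mathcal N(x)$. We maximize $f(x)=\mathbb E\,\psi(x,\xi)$ from independent minibatches $\xi_t$. Throughout, each $\psi(x,\xi)$ is sub-Gaussian and $f$ takes distinct values. Its maximizer is $x^*$, and $\pi_\beta\propto e^{\beta f}$. Time starts at $t=3$, from any state, with an empty cache.

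**Depth and Margin.** The *depth* $d$ is the least number such that every $x$ has a path to $x^*$ on which $f\ge f(x)-d$. The cost of a move and the *margin* of a state are

$$\Delta(x,y)=(f(x)-f(y))_+,\qquad \gamma(x)=\min_{y\in\mathcal N(x)}\Delta(x,y). \tag{1}$$

The margin is positive exactly at the local maxima.

**Cached Dynamics.** Discrete Langevin dynamics has rates $R_\beta(x,y)=g(e^{\beta(f(y)-f(x))})$ for a locally balanced function $g$ (Zanella, 2020; Sun et al., 2023). Algorithm 1 is the cached simulation of SGDLD with a changing temperature.

**Algorithm 1** Step $t$ of cached annealing

1. Add $\xi_t$ to the cache. Call the cache size $m_t$ the *age*.
2. For $y\in\mathcal N(X_t)$, let $\hat D_t(y)$ be the cache average of $\psi(y,\xi)-\psi(X_t,\xi)$.
3. Move to $y$ with probability $\epsilon_t\hat R_t(y)$, where $\hat R_t(y)=g(e^{\beta_t\hat D_t(y)})$. Otherwise stay.
4. If the chain moved, empty the cache.

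**Step Sizes.** A *scheduled* step size is a deterministic sequence $0<\epsilon_t\le 1/(2n)$. It needs bounded rates, so we pair it with $g(a)=a/(1+a)$. The *Polyak* step size of SGDLD and its weighted estimator are

$$\epsilon_t=\frac{h_t}{\sum_y\hat R_t(y)},\qquad \hat\pi_t(x)=\frac{\sum_{i\le t}\epsilon_i1\{X_i=x\}}{\sum_{i\le t}\epsilon_i}, \tag{2}$$

where $h_t\in(0,1]$ is deterministic. Here $g$ may be either $a/(1+a)$ or $\sqrt a$.

## 3 Annealing with a Scheduled Step Size

### 3.1 Constant Step Size

Call the noise *reversing* if $\mathbb P(\psi(y,\xi)\ge\psi(x,\xi))>0$ for every ordered pair of neighbors. Nondegenerate Gaussian noise is reversing, however small it is.

**Theorem 3.1.** *Let the noise be reversing, let $\epsilon_t\equiv\epsilon$, and let $\beta_t\uparrow\infty$. Suppose the margin has a unique maximizer $x^\sharp$ and $\gamma_2=\max_{x\ne x^\sharp}\gamma(x)>0$. Then*

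$$\mathbb P(X_t=x^\sharp)\to1\quad\Longleftrightarrow\quad\sum_te^{-\gamma_2\beta_t}=\infty. \tag{3}$$

*If $x^\sharp\neq x^*$, no such cooling schedule gives $\mathbb P(X_t=x^*)\to1$.*

All proofs are in Appendix A.

**Remark:** A new cache crosses any edge with probability bounded away from zero, so barriers disappear. An old cache is accurate and holds the chain at $x$ for about $e^{\beta\gamma(x)}$ steps. The sampler therefore behaves like a trap model (Bouchaud, 1992) whose trap depths are the margins.

### 3.2 Decreasing Step Size

Now take

$$\beta_t=\frac{\log t}{c},\qquad \epsilon_t=\epsilon\, e^{-A\beta_t}=\epsilon\, t^{-A/c},\qquad A\ge0. \tag{4}$$

Let $\omega(x,y)=(\operatorname{ess\,inf}[\psi(x,\xi)-\psi(y,\xi)])_+$, which is zero for reversing noise. Define the effective cost

$$V_A(x,y)=\min\{\Delta(x,y),\ \gamma(x)+A+\omega(x,y)\}. \tag{5}$$

The first term corresponds to a thermal move and the second to a mistake by a new cache.

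A *forest* will mean a spanning forest of $\mathcal X$ with each tree directed toward its root. Its cost is the sum of $V_A$ over its edges. Let $W_A(x)$ be the least cost of a spanning tree with root $x$. When $W_A$ has a unique minimizer $x_A$, let $H_A$ be $W_A(x_A)$ minus the least cost of a forest with two roots, one of them $x_A$.

**Theorem 3.2.** *Under Equation 4, if $x_A$ is unique and $c>A+H_A$, then $\mathbb P(X_t=x_A)\to1$.*

For reversing noise, $V_0(x,y)=\gamma(x)$, so $W_0$ is a constant minus $\gamma$. By continuity, $x_A=x^\sharp$ for all small $A$. Thus even a polynomially decreasing step size can lead to the wrong optimum.

### 3.3 The Cooling Constant

A large $A$ suppresses the mistakes, but it also slows every move. The best compromise doubles Hajek's constant.

**Theorem 3.3.** *Let $\beta_t=(\log t)/c$ and $d>0$.*

*(a) If $c>2d$, the step size $\epsilon_t=\epsilon/\sqrt t$ gives $\mathbb P(X_t=x^*)\to1$ on every problem of depth at most $d$.*

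*(b) If $c<2d$, there is a four-state problem of depth $d$ on which no nonincreasing step size gives $\mathbb P(X_t=x^*)\to1$.*

Reaching inverse temperature $\beta$ takes $e^{c\beta}$ steps, so the worst-case cooling time is squared. The loss can be removed by letting the step size depend on the age.

**Proposition 3.4.** *Keep $\epsilon_t\equiv\epsilon$, but forbid jumps while $m_t<2\beta_t^2$. Then $\beta_t=(\log t)/c$ gives $\mathbb P(X_t=x^*)\to1$ for every $c>d$.*

## 4 Annealing with the Polyak Step Size

Under Equation 2, step $t$ is a jump with probability exactly $h_t$, independently of the minibatches and of the past. Hence $p_t=\mathbb P(X_t=x^*)$ satisfies $p_{t+1}\le p_t-h_t(2p_t-1)$. Convergence $p_t\to1$ would force $\sum h_t<\infty$, and then the chain stops at a wrong state with positive probability. We therefore study the weighted estimator $\hat\pi_t$.

### 4.1 Constant Jump Probability

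SGDLD keeps $h_t$ constant once it reaches a floor. Define the local noise level

$$v(x)=\min_w\operatorname{Var}\Big(\psi(x,\xi)-\sum_{y\in\mathcal N(x)}w_y\psi(y,\xi)\Big), \tag{6}$$

where $w$ ranges over probability vectors.

**Proposition 4.1.** *Let $\psi(\cdot,\xi)$ be a nondegenerate Gaussian vector and let $h_t$ be eventually constant. Let $\beta_t$ be a positive multiple of $(\log t)^\alpha$ with $\alpha>1/2$, or of $t^\alpha$ with $\alpha>0$. If $v$ has a unique maximizer $x^\circ$, then $\hat\pi_t(x^\circ)\to1$ in probability.*

The limit does not depend on $f$. With independent noise of equal variance at all states, it is the state of smallest degree.

### 4.2 The Critical Cooling Rate

Write $N_t=\exp((\log t)^{2/3})$.

**Theorem 4.2.** *Let $\beta_t=(\log t)^\alpha$ with $\alpha>0$.*

*(a) If $\alpha<2/3$, then $h_t=N_t/t$ gives $\hat\pi_t(x^*)\to1$ almost surely on every problem.*

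*(b) There is a five-state problem with Gaussian noise on which, for every $\alpha\ge2/3$, no nonincreasing $h_t$ gives $\hat\pi_t(x^*)\to1$ in probability. The same holds for $\beta_t=(\log t)/c$ with any $c>0$.*

**Remark:** The exponent has a simple explanation. Leaving a trap takes $e^{\Theta(\beta)}$ jumps. Among that many new caches, one has a Gaussian error of order $\sqrt\beta$, which produces the weight $h_te^{\Theta(\beta^{3/2})}$. The chain stops moving if $h_t$ is much smaller than $1/t$. Suppressing this weight therefore requires $\beta^{3/2}$ to be at most of order $\log t$.

## 5 Related Work

The closest results concern annealing with noisy energies. Gelfand & Mitter (1989) let Gaussian noise vanish faster than the temperature. Gutjahr & Pflug (1996) and Bouttier & Gavra (2019) use polynomially growing batches, and Fox & Heine (1995) keep improving an estimate for every state. In these methods all late decisions use accurate estimates, and Proposition 3.4 is a cached version of that principle. Algorithm 1 instead returns to a single minibatch after every jump. To our knowledge, its limits and cooling thresholds have not been determined before.

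Minibatch noise can also act as an effective temperature (Angelini et al., 2023). At a fixed target, its bias can be removed by Poisson constructions when suitable bounds are known (Zhang et al., 2020; Sanderski et al., 2026). With exact rates, the weights in Equation 2 are those of informed importance tempering (Zhou & Smith, 2022).

Describing limits by minimal trees is due to Freidlin & Wentzell (2012). Markovian annealing with general costs was developed by Tsitsiklis (1989) and Trouvé (1996). Here $X_t$ is not Markov, and the costs in Equation 5 have to be derived from the cache. The proof of Theorem 4.2(a) uses the Poisson equation as in adaptive MCMC (Andrieu & Moulines, 2006).

## 6 Examples

### 6.1 A Noisy Cliff

On the path $1-2-3-4$, take $\eta>0$ and

$$f=(0,\,-\eta,\,-d-2\eta,\,-2\eta),\qquad \psi=f+(\xi,\xi,0,0),$$

with $\xi$ standard normal. The optimum is state 1, and the depth is $d$. For $A\le d$, the only costs that can be nonzero are $V_A(1,2)=\eta$, $V_A(2,3)=A$ and $V_A(4,3)=d$. Hence

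$$W_A=(d,\ d+\eta,\ d+\eta+A,\ \eta+A).$$

For $A<d-\eta$ we get $x_A=4$ and $H_A\le\eta+A$. Noise carries the chain over the cliff but does not help it return.

### 6.2 Alternating Noise

On the path $1-2-3-4-5$, take

$$f=(1,11,0,5,10),\qquad\psi=f+(-\xi,0,\xi,0,\xi),$$

with $\xi$ centered normal of variance 25. The optimum is state 2. Its neighbors have opposite noise, so one estimated difference there is always at least $-11$. Every Polyak weight at the optimum is therefore at most $2e^{11\beta_t}$. Every second jump lands on an odd state, where the weights are unbounded. The pair $\{4,5\}$ is a trap.

## 7 Discussion

Under cooling, the cached sampler is governed by the first few steps after each jump. With scheduled steps, they change the effective landscape. With Polyak steps, they can dominate the weights. These findings are compatible with asymptotic unbiasedness at a fixed target. They are limit theorems, and they do not assess short runs that return the best state visited.

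We leave open the boundary case $c=2d$, ties in $W_A$, and objectives with plateaus.

## REFERENCES

C. Andrieu and É. Moulines. On the ergodicity properties of some adaptive MCMC algorithms. *Annals of Applied Probability*, 16, 2006.

M. C. Angelini, A. G. Cavaliere, R. Marino, and F. Ricci-Tersenghi. Stochastic gradient descent-like relaxation is equivalent to Metropolis dynamics in discrete optimization and inference problems. arXiv:2309.05337, 2023.

Anonymous. Stochastic gradient discrete Langevin dynamics. Manuscript under review.

J.-P. Bouchaud. Weak ergodicity breaking and aging in disordered systems. *Journal de Physique I*, 2, 1992.

C. Bouttier and I. Gavra. Convergence rate of a simulated annealing algorithm with noisy observations. *JMLR*, 20, 2019.

B. L. Fox and G. W. Heine. Probabilistic search with overrides. *Annals of Applied Probability*, 5, 1995.

M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, third edition, 2012.

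S. B. Gelfand and S. K. Mitter. Simulated annealing with noisy or imprecise energy measurements. *Journal of Optimization Theory and Applications*, 62, 1989.

W. J. Gutjahr and G. Ch. Pflug. Simulated annealing for noisy cost functions. *Journal of Global Optimization*, 8, 1996.

B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13, 1988.

I. Sanderski, G. Gentinetta, and G. Carleo. Unbiased sampling from Boltzmann distributions with noisy energies. arXiv:2609.01204, 2026.

H. Sun, H. Dai, B. Dai, H. Zhou, and D. Schuurmans. Discrete Langevin samplers via Wasserstein gradient flow. *AISTATS*, 2023.

A. Trouvé. Cycle decompositions and simulated annealing. *SIAM Journal on Control and Optimization*, 34, 1996.

J. N. Tsitsiklis. Markov chains with rare transitions and simulated annealing. *Mathematics of Operations Research*, 14, 1989.

G. Zanella. Informed proposals for local MCMC in discrete spaces. *JASA*, 115, 2020.

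R. Zhang, A. F. Cooper, and C. De Sa. Asymptotically optimal exact minibatch Metropolis-Hastings. *NeurIPS*, 2020.

Q. Zhou and A. Smith. Rapid convergence of informed importance tempering. *AISTATS*, 2022.

## A Deferred Proofs

### A.1 Basic Estimates

The positive constants $C,\kappa$ depend on the problem and may change between lines.

**Concentration.** The *error* of $m$ consecutive minibatches is the largest deviation, over neighbors $x,y$, of their average of $\psi(y,\xi)-\psi(x,\xi)$ from its mean. By sub-Gaussianity,

$$\mathbb P(\text{error}>r)\le Ce^{-\kappa mr^2}. \tag{7}$$

**Visits.** A *visit* is a maximal run of steps at one state. Given its state and starting time, it is independent of the past. Given the minibatches, a visit that reaches age $m$ moves to $y$ at that age with some probability $r_m(y)$. Put $r_m=\sum_yr_m(y)$. For scheduled steps, $r_m\le1/2$ and $\frac12\min(1,e^a)\le g(e^a)\le\min(1,e^a)$.

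Let $0<\theta<\gamma(x)$. By Equation 7, there is $m_0$ such that, with probability at least $1/2$, the error is at most $\gamma(x)-\theta$ at all ages $m\ge m_0$. For scheduled steps, a visit to $x$ starting at $s$ therefore makes no jump before time $t$ with probability at least

$$2^{-m_0}\Big(1-\sum_{s\le i<t}e^{-\theta\beta_i}\Big). \tag{8}$$

**Forests.** Consider an irreducible continuous-time chain with rates $q$, and weight each forest by the product of its rates. We use two classical formulas (Freidlin & Wentzell, 2012, Chapter 6, §3):

- The stationary probability $\mu(z)$ is proportional to the total weight $\mathcal T(z)$ of spanning trees with root $z$.
- The mean time $u(y)$ to hit $z$ from $y\ne z$ is $\mathcal F(y,z)/\mathcal T(z)$. Here $\mathcal F(y,z)$ is the total weight of two-root forests in which $z$ is a root and $y$ lies in the other tree.

Set $u(z)=0$. The generator applied to $u$ equals $-1$ off $z$ and has $\mu$-mean zero, so

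$$\sum_yq(z,y)u(y)=1/\mu(z)-1. \tag{9}$$

### A.2 Proof of Theorem 3.1

Put $\lambda_i=e^{-\gamma_2\beta_i}$.

**The sum converges.** Take any $x$ with $\gamma(x)\ge\gamma_2$. The chain visits $x$ with positive probability. Almost surely, the error of the first $m$ minibatches from the start of that visit is at most $\min(m^{-1/3},\gamma_2/2)$ for all large $m$. If such an age $m$ occurs at step $i$, then $r_m\le e\lambda_i$ when $\beta_i\le m^{1/3}$, and $r_m\le e^{-\gamma_2m^{1/3}/2}$ otherwise.

Thus $\sum r_m<\infty$, and the visit lasts forever with positive probability. This applies both to $x^\sharp$ and to another state, so no state has probability tending to one.

**The sum diverges.** Fix $\delta>0$ and $\theta\in(\gamma_2,\gamma(x^\sharp))$. For a constant $\Lambda$ chosen below, let $s$ be the largest time with $\sum_{s\le i<t}\lambda_i\ge\Lambda$. This sum is at most $\Lambda+1$, and $s\to\infty$ as $t\to\infty$. Consequently,

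$$\sum_{s\le i<t}e^{-\theta\beta_i}=o(1). \tag{10}$$

Since the noise is reversing, a visit moves to any prescribed neighbor on its first step with probability bounded below. Combine this with Equations 8 and 10. From the start of any visit after $s$, with probability at least $p>0$, the chain follows a shortest path to $x^\sharp$ and does not leave it before $t$. For large $t$, the constant $p$ does not depend on $\Lambda$.

Choose $k$ with $(1-p)^k<\delta$. Consider the visit containing step $s$ and the next $nk$ visits, $J=nk+1$ in all. Grouping the latter into blocks of $n$ gives

$$\mathbb P(\text{all $J$ visits end before }t)<\delta. \tag{11}$$

Call a visit *regular* if its error is at most $m^{-1/3}$ at every step $i\ge s$ of age $m\ge m_1$. Each of the $J$ visits is irregular with probability at most $\sum_{m\ge m_1}Cme^{-\kappa m^{1/3}}$. The factor $m$ covers the first visit, whose cache at age $m$ is one of at most $m$ intervals containing $s$. Choose $m_1$ so that this bound is below $\delta/J$ and $m_1^{-1/3}<\gamma(x^\sharp)-\theta$.

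Define the *mass* of a visit as the sum of $\lambda_i$ over its steps in $[s,t)$. A regular visit to $x\ne x^\sharp$ jumps with probability at least $\epsilon\lambda_i/(2e)$ at every step of age at least $\max(m_1,\beta_i^3)$. For large $s$, its other steps have mass at most

$$\sum_m\exp\big(-\gamma_2\max(\beta_s,m^{1/3})\big)=o(1).$$

So such a visit is regular with mass above $K$ with probability at most $e^{-\epsilon(K-2)/(2e)}$. Choose $K$ to make this less than $\delta/J$, and set $\Lambda=JK+1$.

By Equation 10, the probability that a regular visit to $x^\sharp$ ends in $[s,t)$ at an age of at least $m_1$ is $o(1)$. A visit ending at a smaller age has mass $o(1)$.

Hence, outside an event of probability $2\delta+o(1)$, the event $X_t\ne x^\sharp$ forces each of the $J$ visits to have mass at most $K$. They then all end before $t$. Equation 11 gives $\limsup\mathbb P(X_t\ne x^\sharp)\le3\delta$. The two cases together also prove the last assertion. □

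### A.3 Proof of Theorem 3.2

The theorem follows from the next lemma, applied to the windows $[\lceil t/2\rceil,t]$ with $b=\beta_t$.

**Lemma A.1.** *Consider a sequence of windows $[s,t]$ of length $T$ and numbers $b\to\infty$. Suppose that $\beta_i/b\to1$ and $\log(1/\epsilon_i)/b\to A$ uniformly on the window, and that $(\log T)/b\to c$. If $x_A$ is unique and $c>A+H_A$, then $\mathbb P(X_t=x_A)\to1$.*

*Proof.* Freeze $\beta_i$ and $\epsilon_i$ after time $t$, which does not affect $X_t$. Write $a\lesssim a'$ for $a\le e^{o(b)}a'$, uniformly over times from $s$ on, and write $\approx$ when both inequalities hold. Set

$$z=x_A,\qquad L=\lceil b^2\rceil,\qquad q(x,y)=e^{-b(A+V_A(x,y))}.$$

Since $\min_yV_A(x,y)=\gamma(x)$, the total rate is $q(x)=\sum_yq(x,y)\approx e^{-b(A+\gamma(x))}$. Let $u$ be the mean hitting time of $z$ for the rates $q$. The forest formulas and Equation 9 give, for some $\delta>0$ and large $b$,

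$$\max_yu(y)\approx e^{b(A+H_A)},\qquad\sum_yq(z,y)u(y)\le e^{-\delta b}. \tag{12}$$

**Step 1: one visit.** We claim that a visit to $x$ starting at or after $s$ satisfies

$$\mathbb E[\text{length}]\lesssim1/q(x),\qquad\mathbb P(\text{exit to }y)\approx q(x,y)/q(x). \tag{13}$$

Extend the visit's sequence of minibatches indefinitely. Let $M$ be the last age with error above $b^{-1/4}$, or zero if there is none. Equation 7 gives $\mathbb P(M\ge L)\le e^{-\kappa b^{3/2}}$ and $\mathbb EM\lesssim1$. At ages $m>M$,

$$r_m(y)\approx e^{-b(A+\Delta(x,y))},\qquad r_m\approx q(x).$$

This proves the bound on the length.

An exit to $y$ before age $L$ has probability $\lesssim e^{-b(A+\omega(x,y))}$. The first step alone gives the matching lower bound, because $\mathbb P(\psi(x,\xi)-\psi(y,\xi)\le\omega(x,y)+\eta)>0$ for every $\eta>0$.

Given $M<L$ and survival to age $L$, the exit is to $y$ with probability $\approx e^{-b(\Delta(x,y)-\gamma(x))}$. The probability of this conditioning event is bounded below if $A>0$, since then $L\epsilon_i\to0$. It is also bounded below if $\gamma(x)>0$, by Equation 8. In the remaining case $A=\gamma(x)=0$, the early exit already dominates, since $\omega\le\Delta$. Adding the early and late exits gives $e^{-b(V_A(x,y)-\gamma(x))}$ up to $\approx$, which proves Equation 13.

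**Step 2: reaching $z$.** Let $K\approx1$ bound the factors in Equation 13. Consider the compact set of stochastic matrices $p$ whose entries are within a factor $K$ of $q(x,y)/q(x)$. Let $U$ be the mean hitting time of $z$ for the rates $q(x)p(x,y)$, and choose $p$ to maximize $\sum_yU(y)$. For every $x\ne z$ and every admissible row $p'$,

$$U(x)\ge1/q(x)+\sum_yp'(y)U(y).$$

Otherwise, substituting that row would increase $U$ at $x$ and decrease it nowhere.

Thus $U$ at the current visit, plus the sum of $1/q$ over earlier visits, is a supermartingale until $z$ is reached. The forest formula gives $U\le K^{2n}u$. From the start of a visit to $y$, the expected number of steps to reach $z$ is therefore at most $KU(y)\lesssim u(y)$.

**Step 3: staying at $z$.** We have $\gamma(z)>0$. Otherwise some edge $z\to y$ has zero cost. Adding it to an optimal tree and deleting the edge out of $y$ would give $W_A(y)\le W_A(z)$.

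Call step $i$ *settled* if $X_i=z$ and $m_i\ge L$. By Equation 8, each visit to $z$ becomes settled with probability bounded below. Put $\bar u=\sum_yq(z,y)u(y)/q(z)$, and note that $\bar u\ge1/n$. One attempt to settle, including the return to $z$ if it fails, has expected length $\lesssim L+\bar u\lesssim\bar u$. From the start of a visit to $y$, the expected time to settle is therefore

$$\lesssim u(y)+\bar u. \tag{14}$$

At any given step, the probability of having age at least $L$ and error above $b^{-1/4}$ is at most $e^{-\kappa b^{3/2}}$, by a union bound over the age. With probability $1-o(1)$, this never happens in the window.

If the visit containing $s$ is at $z$, it settles or ends within $L$ steps. If it is at $x\ne z$, it ends within $T/2$ steps with probability $1-o(1)$, because $q(x)\ge1/u(x)$ and $c>A+H_A$. Equations 12 and 14 and Markov's inequality then show that the window contains a settled step with probability $1-o(1)$.

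If it does and $X_t\ne z$, the chain jumps at its last settled step $i<t$. The probability that step $i$ is settled and jumps to $y$ is

$$\lesssim e^{-b(A+\Delta(z,y))}+e^{-\kappa b^{3/2}}\lesssim q(z,y).$$

Applying Markov's inequality to Equation 14 once more,

$$\mathbb P(X_t\ne z)\le o(1)+e^{o(b)}\sum_{s\le i<t}\sum_yq(z,y)\frac{u(y)+\bar u}{t-i}\le o(1)+e^{o(b)-\delta b}(1+\log T).$$

The right side tends to zero. □

### A.4 Proofs of Theorem 3.3 and Proposition 3.4

Since $\Delta(x,y)=f(x)-\min(f(x),f(y))$, the $\Delta$-cost of a forest equals

$$\sum_{x\text{ not a root}}f(x)-\sum_{\text{edges }\{x,y\}}\min(f(x),f(y)).$$

If $x^*$ is not a root, rerooting its tree at $x^*$ strictly lowers this cost. Any other root $r$ has a path to $x^*$ on which $f\ge f(r)-d$. Add an edge by which this path leaves the tree of $r$, and drop $r$ as a root. This raises the cost by at most $d$.

Let $W^*$ be the least $\Delta$-cost of a spanning tree with root $x^*$. We have shown that

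$$\text{a forest with $k+1$ roots has $\Delta$-cost at least }W^*-kd, \tag{15}$$

with strict inequality if $x^*$ is not a root.

**Theorem 3.3(a).** Here $A=c/2>d$. Take a spanning tree with root $x\ne x^*$, and delete the $k$ edges on which $V_A<\Delta$. Each of them costs at least $A$. By Equation 15, the tree costs at least $W^*+k(A-d)$, and strictly more than $W^*$ when $k=0$. Hence $W_A(x)>W^*\ge W_A(x^*)$.

The same deletion shows that every two-root forest costs at least $W^*-d$. So $x_A=x^*$ and $A+H_A\le c/2+d<c$, and Theorem 3.2 applies.

**Theorem 3.3(b).** Choose $0<a<1/2$ with $a+d/c>1$. Use the problem of Section 6.1 with $\eta<\min(d-ac,\ c-2ac)$.

Suppose $\epsilon_t\le t^{-a}$ for all large $t$. Then $\sum\epsilon_te^{-d\beta_t}<\infty$. The edge out of state 4 is noiseless, so with positive probability the chain reaches 4 and stays there forever.

Otherwise, $\epsilon_t>t^{-a}$ for infinitely many $t$. For each such $t$, monotonicity gives a subwindow of $[t/2,t]$, of length at least $t/(C\log t)$, on which $\epsilon_i$ varies by at most a factor of two. Along a subsequence, $\log(1/\epsilon_i)/\beta_t\to A\in[0,ac]$ on these windows. By Section 6.1, $x_A=4$ and $A+H_A\le2ac+\eta<c$. By Lemma A.1, the chain is at state 4 at the ends of these windows with probability tending to one. □

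**Proposition 3.4.** Repeat the proof of Lemma A.1 with $q(x,y)=e^{-b\Delta(x,y)}$. No exit occurs before age $L$, so only the late exit remains in Step 1. The forced wait is at most $3b^2\approx1$ steps per visit. Thus Equation 13 holds for these rates, and Steps 2 and 3 apply. By Equation 15, the optimal root is $x^*$ and $\max u\lesssim e^{bd}$, so $c>d$ suffices. □

### A.5 Proof of Proposition 4.1

Let $\Gamma_i=\min_y(-\hat D_i(y))$. Set $\rho=1$ for $g(a)=a/(1+a)$ and $\rho=1/2$ for $g(a)=\sqrt a$. Then

$$(h_i/n)\,e^{\rho\beta_i\Gamma_i}\le\epsilon_i\le2e^{\rho\beta_i(\Gamma_i)_+}.$$

Fix $x$. Let $\Sigma$ be the covariance of the vector $(\psi(x,\xi)-\psi(y,\xi))_{y\in\mathcal N(x)}$, and let $w$ attain $v=v(x)$ in Equation 6.

A minimum is at most the $w$-average, and the age is independent of the minibatches. So for large $r$,

$$\mathbb P(X_i=x,\ \Gamma_i>r)\le e^{-(r-C)^2/(2v)}.$$

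For a lower bound, optimality of $w$ shows that all entries of $a=\Sigma w/v$ are at least one. Also $a^\top\Sigma^{-1}a=1/v$. Integrate the Gaussian density over the unit cube with lowest corner $ra$. This shows that the first step of a visit to $x$ has $\Gamma_i\ge r$ with probability at least $e^{-r^2/(2v)-Cr}$.

On the first step of a visit, each neighbor has positive probability of looking best. Hence, at large times, a visit to $x$ starts in any block of $n+1$ steps with conditional probability bounded below. For fixed $\eta\in(0,1)$, a number of visits proportional to $t$ therefore start in $[(1-\eta)t,t]$, with probability tending to one. The first minibatches of successive visits are independent.

Combine the two tail bounds, let $\eta\downarrow0$, and use $\log t=o(\beta_t\sqrt{\log t})$. We obtain

$$\frac{\log\sum_{i\le t}\epsilon_i1\{X_i=x\}}{\beta_t\sqrt{\log t}}\to\rho\sqrt{2v(x)}\quad\text{in probability}.$$

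The state with the largest $v$ dominates. □

### A.6 Proof of Theorem 4.2

Call step $t$ *young* if $m_t<\sqrt t$.

**Part (a).** Since $\alpha<2/3$, we have $e^{\beta_t}=N_t^{o(1)}$. Also $N_t=t^{o(1)}$. The estimates below hold almost surely for large $t$.

The number of visits up to time $t$ is at most $2N_t\log t$. By Equation 7 and the Borel–Cantelli lemma, the error at age $m$ of the $k$-th visit is at most $K\sqrt{\log(k+m)/m}$ for all $k,m$, with a finite random $K$. The error is therefore $O((\log t)^{1/3})$ at young steps and at most $t^{-1/5}$ at the others.

Because $\alpha+1/3<1$, a young step has $\epsilon_t\le t^{-1+o(1)}$ and $\hat R_t(y)\le t^{o(1)}$. There are at most $t^{1/2+o(1)}$ young steps in $[t,2t]$, so

$$\sum_{i\text{ young}}\epsilon_i\,i^{1/4}<\infty. \tag{16}$$

The function $a\mapsto\log g(e^a)$ is 1-Lipschitz. At the other steps, this gives $|\hat R_t(y)-R_{\beta_t}(X_t,y)|\le t^{-1/5+o(1)}$ and $\epsilon_t\ge h_tN_t^{-o(1)}$. In particular,

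$$S_t:=\sum_{i\le t}\epsilon_i\ge N_t^{1-o(1)}.$$

Let $u_\beta$ be the mean hitting time of $x^*$ for the exact rates $R_\beta$, whose stationary law is $\pi_\beta$. Each log-rate has a bounded derivative in $\beta$, so the forest formula gives $u_\beta+|\partial_\beta u_\beta|\le Ce^{C\beta}$. By Equation 9,

$$\sum_yR_\beta(x,y)\big(u_\beta(y)-u_\beta(x)\big)=\frac{1\{x=x^*\}}{\pi_\beta(x^*)}-1. \tag{17}$$

Write $u_i=u_{\beta_i}$ and consider the martingale

$$M_t=\sum_{i\le t}\big(u_i(X_{i+1})-u_i(X_i)\big)-\sum_{i\le t}\epsilon_i\sum_y\hat R_i(y)\big(u_i(y)-u_i(X_i)\big).$$

Its $i$-th increment has variance at most $h_iN_i^{o(1)}$, and $\sum_ih_iN_i^{-4/3+o(1)}<\infty$. Martingale convergence and Kronecker's lemma give $M_t=o(N_t^{2/3})=o(S_t)$.

Summation by parts bounds the first sum in $M_t$ by $Ce^{C\beta_t}=o(S_t)$. In the second sum, replacing $\hat R_i$ by $R_{\beta_i}$ changes the total by $O(1)$ at young steps, by Equation 16, and by $o(S_t)$ at the others. Equation 17 now yields

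$$\sum_{i\le t}\epsilon_i\Big(\frac{1\{X_i=x^*\}}{\pi_{\beta_i}(x^*)}-1\Big)=o(S_t).$$

Since $\pi_{\beta_i}(x^*)\to1$ and $S_t\to\infty$, we conclude that $\hat\pi_t(x^*)\to1$.

**Part (b).** Use the problem of Section 6.2. Every schedule in the statement is increasing, satisfies $\beta_t\ge(\log t)^{2/3}$ for large $t$, and has $\beta_{\lfloor t/2\rfloor}/\beta_t\to1$.

*Case 1: $h_t\le N_t/t$ for all large $t$.* For every large $s$, a visit to state 5 starts at time $s$ with positive probability. Condition on this event. When the error is at most one, a jump from 4 goes to 3 with probability at most $2e^{-4\beta_t}$. A young step must follow a recent jump or lie close to $s$. The probability of ever leaving $\{4,5\}$ is therefore at most

$$\sum_{t\ge s}h_t\Big(1\{t-s<\sqrt t\}+\sum_{t-\sqrt t\le i<t}h_i+Ce^{-\kappa\sqrt t}+2N_t^{-4}\Big).$$

The first two terms contribute at most $s^{-1/2+o(1)}$. The last two are tails of convergent series. So for large $s$ the chain remains in $\{4,5\}$ forever with positive probability, and on that event $\limsup_t\hat\pi_t(x^*)<1$.

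*Case 2: $h_t>N_t/t$ for infinitely many $t$.* Restrict to these $t$. By monotonicity of $h$, at least $N_t/10$ visits to odd states start in $[t/2,t]$, with probability tending to one.

The noise $\psi(x,\xi)-f(x)$ on the first steps of successive odd visits is an independent sequence of centered normal variables with variance 25. With probability tending to one, one of the first $N_t/10$ exceeds $5\sqrt{\log N_t}=5(\log t)^{1/3}$. Since $g(e^a)\le e^{a/2}$, that single step has weight at least

$$\frac1{2t}\exp\Big(\tfrac12\beta_{\lfloor t/2\rfloor}\big(5(\log t)^{1/3}-11\big)\Big).$$

The total weight at $x^*$ up to time $t$ is at most $2te^{11\beta_t}$. The logarithm of the ratio of these two bounds is at least

$$\big(\tfrac52-o(1)\big)\beta_t(\log t)^{1/3}-2\log t,$$

which tends to infinity. Thus $\hat\pi_t(x^*)\to0$ in probability along these $t$. □
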